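# Sharp Error Analysis of Spectral Regularization Algorithms with Strongly Mixing Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Sun bounded the error of spectral regularization algorithms for independent samples, under a prior condition with an operator monotone index function. We prove a sharper bound that needs neither independence nor operator monotonicity. For strongly mixing samples with polynomially or exponentially decaying coefficients, it yields learning rates that we match, up to constant factors, by lower bounds valid for all estimators. Every Hölder prior and every polynomial mixing exponent is covered, including targets outside the hypothesis space and nonsummable mixing coefficients.

## 1. Introduction

This paper determines how fast spectral regularization algorithms learn from strongly mixing samples.

Let $X$ be a compact metric space, and let $\rho$ be a probability measure on $Z=X\times[-M,M]$ with marginal $\rho_X$ and regression function $f_\rho$. Fix a Mercer kernel $K$, scaled so that $K(x,x)\le1$. Write $\mathcal H_K$ for its reproducing kernel Hilbert space and $K_x=K(\cdot,x)$. The target $f_{\mathcal H}^+$ is the orthogonal projection of $f_\rho$ onto the closure of $\mathcal H_K$ in $L^2_{\rho_X}$. Errors are measured in the norm $\|\cdot\|_{\rho_X}$ of that space.

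Let $L_Kf=\int f(x)K_x\,d\rho_X(x)$ be the integral operator on $L^2_{\rho_X}$, and let $T$ be its restriction to $\mathcal H_K$. The effective dimension is $\mathcal N(\lambda)=\operatorname{tr}\big(T(T+\lambda I)^{-1}\big)\le1/\lambda$. For a sample $z_i=(x_i,y_i)$, $1\le i\le m$, put
$$T_{\mathbf x}=\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i},\qquad S_{\mathbf x}^T\mathbf y=\frac1m\sum_{i=1}^my_iK_{x_i}.$$

**Definition 1.1.** Borel functions $g_\lambda:[0,1]\to\mathbb R$, $0<\lambda\le1$, form a *regularization of qualification at least* $\nu>0$ if there is a constant $G$ such that
$$|g_\lambda(\sigma)|\le\frac G{\sigma+\lambda},\qquad|1-\sigma g_\lambda(\sigma)|\le G\Big(\frac\lambda{\sigma+\lambda}\Big)^\nu.\tag{1.1}$$
The associated spectral algorithm is $f_{\mathbf z}^\lambda=g_\lambda(T_{\mathbf x})S_{\mathbf x}^T\mathbf y$.

This includes the regularizations of Zhu and Sun [1] and of Bauer et al. [2]. The quantity written $\lambda^\alpha$ in [1] is our $\lambda$.

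*Example 1.2.* Regularized least squares has $g_\lambda(\sigma)=1/(\sigma+\lambda)$ and $\nu=1$. Coefficient regularization with the $l^2$ norm has $g_\lambda(\sigma)=\sigma/(\sigma^2+\lambda^2)$ and $\nu=2$. Landweber iteration and spectral cutoff satisfy (1.1) for every $\nu$.

We use the prior condition of [1]:
$$f_{\mathcal H}^+=\varphi(L_K)h,\qquad\|h\|_{\rho_X}\le R.\tag{1.2}$$
Here $\varphi$ is continuous and nondecreasing on $[0,1]$, and vanishes exactly at $0$. Our only further requirement is that $\nu$ covers $\varphi$:
$$\varphi(\sigma)\le c_\varphi(\sigma/\lambda)^\nu\varphi(\lambda),\qquad0<\lambda\le\sigma\le1.\tag{1.3}$$

The sample is a segment of a strictly stationary sequence $(z_i)_{i\in\mathbb Z}$ with marginal $\rho$. Let $\mathcal F_i=\sigma(z_j:j\le i)$ and $\mathcal F^i=\sigma(z_j:j\ge i)$. The strong mixing coefficients are
$$\alpha_k=\sup\{|P(E\cap E')-P(E)P(E')|:E\in\mathcal F_0,\ E'\in\mathcal F^k\},\qquad k\ge1,$$
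and we set $\alpha_0=1$. Fix $A>0$ and $a\ge0$ such that
$$\alpha_k\le Ak^{-a},\qquad k\ge1.\tag{1.4}$$
With $a=0$ and $A=1$, this holds for every stationary sequence.

Theorem 1.5 of [1] assumes independent samples, an operator monotone $\varphi$, and a qualification above $1/2$. The independent case has been studied extensively. The optimal capacity dependent rates of Caponnetto and De Vito [3] were extended to general spectral algorithms and to targets outside $\mathcal H_K$ by Lin et al. [4], under an additional condition on $f_\rho-f_{\mathcal H}^+$. Gupta and Sivananthan [5] removed operator monotonicity when $f_{\mathcal H}^+\in\mathcal H_K$.

Less is known for dependent samples. Under strong mixing, regularized least squares has consistency results [6], capacity independent rates [7], and rates based on an effective number of observations [8]. The two closest works are the following.

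- Sun and Lin [9] combine a covariance inequality with the effective dimension. They treat regularized least squares with a target in $\mathcal H_K$, under a summability condition on the $\alpha_k$.
- Blanchard and Zadorozhnyi [10] give upper bounds for general spectral algorithms with a target in $\mathcal H_K$, under the different condition of $\tau$-mixing.

In other settings, the loss of sample size can be avoided under norm equivalence assumptions [11], the interplay of dependence and complexity is studied in [12], and lower bounds for finite dimensional regression with Markov data are given in [13]. To our knowledge, the minimax rate under prior, capacity and strong mixing conditions has not been determined.

Our first result is a general error bound. For an integer $1\le q\le m$ and $0<\delta<1$, define
$$\omega=\frac qm\log\frac{4(1+mq^{-1-a})}\delta+\frac{\alpha_q}\delta,\qquad\Phi(\lambda)=\max_{\lambda\le\sigma\le1}\frac{\varphi(\sigma)}{\sqrt\sigma},$$
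$$W_q(\lambda)=\max_{\lambda\le\sigma\le1}\frac{\varphi(\sigma)^2}\sigma\sum_{k=0}^{q-1}\min\{\alpha_k,\ \sigma,\ \lambda\mathcal N(\lambda)\}.$$
The integer $q$ appears only in the analysis, not in the algorithm.

**Theorem 1.3.** *Assume (1.1)–(1.4). If $C_0\omega\le\lambda\le1$, then with confidence $1-\delta$,*
$$\|f_{\mathbf z}^\lambda-f_{\mathcal H}^+\|_{\rho_X}\le C_1\left\{\varphi(\lambda)+\sqrt{\frac{W_q(\lambda)\log(4/\delta)}{m\lambda}}+\frac{\Phi(\lambda)\,\omega}{\sqrt\lambda}\right\}.\tag{1.5}$$
*The constant $C_0$ depends only on $A,a$, and $C_1$ only on $G,\nu,c_\varphi,\varphi(1),M,R$.*

For independent samples, take $q=1$ and $a=0$. Since $W_1\le\varphi(1)^2$ and $\Phi(\lambda)\le\varphi(1)/\sqrt\lambda$, the bound (1.5) is at most a constant times
$$\varphi(\lambda)+\sqrt{\frac{\log(4/\delta)}{m\lambda}}+\frac{\log(8m/\delta)}{m\lambda}.$$
The bound of [1, Theorem 1.5] dominates the first two terms. In place of the third it has the larger term $\lambda^{-1}(\log(4/\delta)/m)^{3/4}$, and it also contains $\varphi(m^{-1/2})$. Our condition $\lambda\ge C_0\omega$ fails only where that bound exceeds a positive constant. Thus Theorem 1.3 sharpens that theorem and weakens its hypotheses.

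Our second result shows that (1.5) captures the exact cost of dependence. Let $r>0$, $0<\beta\le1$ and $M,R,Q,A>0$. For a profile $\bar\alpha$, let $\mathcal P(K)$ be the class of stationary sequences that satisfy (1.2) with $\varphi(\sigma)=\sigma^r$, and
$$\mathcal N(\lambda)\le Q\lambda^{-\beta}\quad(0<\lambda\le1),\qquad\alpha_k\le A\bar\alpha(k)\quad(k\ge1).$$
Put $s=\min\{2r,1\}$ and $\bar r=\max\{1,r+\frac12\}$. For $a,b,\gamma\in(0,\infty)$, define $\lambda_m$ as follows.

| Case | $\bar\alpha(k)$ | Range | $\lambda_m$ |
|---|---|---|---|
| I | $k^{-a}$ | $as>1$ | $m^{-1/[2r+1-(1-\beta)(s-1/a)]}$ |
| II | $k^{-a}$ | $as\le1$, except case III | $m^{-a/[(a+1)\bar r]}$ |
| III | $k^{-a}$ | $a=1$, $r\ge1/2$ | $(m^{-1}\log m)^{1/(2r+1)}$ |
| IV | $e^{-bk^\gamma}$ | $\beta<1$ | $\big(m^{-1}(\log m)^{1/\gamma}\big)^{1/[2r+1-(1-\beta)s]}$ |

**Theorem 1.4.** *In each case the minimax rate is $\lambda_m^r$, in the following sense.*

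*(i) Let $\nu\ge r$ and $0<\delta<1$. There are constants $C_2,C_3,m_0$, independent of $X$ and $K$, such that for $m\ge m_0$, $\lambda=C_2\lambda_m$, and every sequence in $\mathcal P(K)$,*
$$P\big(\|f_{\mathbf z}^\lambda-f_{\mathcal H}^+\|_{\rho_X}\le C_3\lambda_m^r\big)\ge1-\delta.$$

*(ii) There is $c>0$ such that, for every large $m$, there are a finite set $X$ and a kernel $K$ with $K(x,x)\le1$ for which every estimator $\hat f$ satisfies*
$$\sup_{\mathcal P(K)}P\big(\|\hat f-f_{\mathcal H}^+\|_{\rho_X}\ge c\lambda_m^r\big)\ge\tfrac15.$$
*When $r\ge1/2$, this remains true if $\rho_X$ is known and $f_\rho\in\mathcal H_K$.*

For $r\ge1/2$ and $a>1$, the rate is
$$m^{-r/(2r+\beta+(1-\beta)/a)}.$$
So when $\beta<1$, no polynomial mixing rate restores the independent rate $m^{-r/(2r+\beta)}$, and even exponential mixing costs a logarithm. When $a\le1/s$, the capacity exponent $\beta$ has no effect on the rate.

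Section 2 proves concentration inequalities for strongly mixing sequences. Section 3 proves Theorem 1.3. Section 4 proves Theorem 1.4 and discusses specific algorithms.

## 2. Some Lemmas

Hilbert spaces in this section are real and separable. The symbol $\preceq$ denotes the usual order on self-adjoint operators, and $C$ may change from line to line.

For a random vector $\xi$, let $\xi^*(u)=\inf\{t\ge0:P(\|\xi\|>t)\le u\}$. This decreasing rearrangement satisfies
$$\int_0^u\xi^*(v)^2\,dv=\max\big\{E[\chi\|\xi\|^2]:0\le\chi\le1,\ E\chi\le u\big\},\qquad0\le u\le1.\tag{2.1}$$

We begin with two published inequalities. The first is the covariance inequality of Merlevède, Peligrad and Utev [14, Lemma 2].

**Lemma 2.1.** *Let $\xi,\eta$ be bounded random vectors in a Hilbert space, measurable for $\mathcal F^{i+k}$ and $\mathcal F_i$ respectively, with $k\ge1$. Then, with an absolute constant $C$,*
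$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le C\int_0^{\alpha_k}\xi^*(u)\eta^*(u)\,du.$$

If $\|\xi\|\le B$, take for $\eta$ the unit vector in the direction of $E[\xi|\mathcal F_i]-E\xi$, or zero where this difference vanishes. We get
$$E\big\|E[\xi|\mathcal F_i]-E\xi\big\|\le CB\alpha_k.\tag{2.2}$$

The second is the Bernstein form of Pinelis' inequality [15, Theorem 3.4], applied to a martingale stopped before its conditional variance exceeds $v$.

**Lemma 2.2.** *Let $(d_j)$ be a finite martingale difference sequence in a Hilbert space, with $\|d_j\|\le B$. For $v,t>0$,*
$$P\Big(\Big\|\sum_jd_j\Big\|>\sqrt{2vt}+\tfrac23Bt,\ \ \sum_jE_{j-1}\|d_j\|^2\le v\Big)\le2e^{-t}.$$

The next lemma is of Fuk–Nagaev type. The approximation of block sums by martingales is classical; see, for example, [16].

**Lemma 2.3.** *Let $\xi$ be a measurable map from $Z$ to a Hilbert space, with $\|\xi\|\le B$. Put $\mathcal V(\xi)=\sum_{k=0}^{q-1}\int_0^{\alpha_k}\xi^*(u)^2\,du$. With confidence $1-\delta$ and an absolute constant $C$,*
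$$\Big\|\frac1m\sum_{i=1}^m\xi(z_i)-E\xi\Big\|\le C\Big\{\sqrt{\frac{\mathcal V(\xi)\log(4/\delta)}m}+B\omega\Big\}.$$

*Proof.* Let $I_j$ be the set of integers in $((j-1)q,jq]\cap[1,m]$. Put
$$U_j=\frac1m\sum_{i\in I_j}(\xi(z_i)-E\xi),\qquad E'_j=E[\,\cdot\,|\mathcal F_{(j-2)q}].$$
Expanding the squares and using Lemma 2.1 gives $\sum_jE\|U_j\|^2\le C\mathcal V(\xi)/m$. Since $\|U_j\|\le2B|I_j|/m$, applying (2.2) to $U_j$ and to $\|U_j\|^2$ gives
$$E\sum_j\|E'_jU_j\|\le CB\alpha_q,\qquad E\sum_j\big|E'_j\|U_j\|^2-E\|U_j\|^2\big|\le\frac{CB^2q\alpha_q}m.$$
By Markov's inequality, with confidence $1-\delta/2$,
$$\sum_j\|E'_jU_j\|\le\frac{CB\alpha_q}\delta,\qquad\sum_jE'_j\|U_j\|^2\le v:=\frac{C\mathcal V(\xi)}m+\frac{CB^2q\alpha_q}{m\delta}.$$

For $j$ of a fixed parity, the vectors $U_j-E'_jU_j$ are martingale differences for the filtration $(\mathcal F_{jq})$. Their norms are at most $4Bq/m$, and their conditional variances are at most $E'_j\|U_j\|^2$. Apply Lemma 2.2 to both parities with $t=\log(8/\delta)$. The claim follows because $(q/m)\log(4/\delta)$ and $\alpha_q/\delta$ are both at most $\omega$. ∎

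To compare $T_{\mathbf x}$ with $T$ we need an operator inequality that is free of the dimension. Its proof follows the method of Hsu, Kakade and Zhang [17].

**Lemma 2.4.** *Let $(d_j)$ be a finite martingale difference sequence of self-adjoint operators, bounded in Hilbert–Schmidt norm, with operator norms $\|d_j\|\le1$. For $t>0$, the inequality*
$$\sum_jd_j\preceq\sum_jE_{j-1}d_j^2+tI$$
*fails with probability at most $(e^t-1-t)^{-1}\sum_jE\|d_j\|_{\rm HS}^2$.*

*Proof.* Suppose first that the dimension is finite. Let $N_n=\sum_{j\le n}(d_j-E_{j-1}d_j^2)$, with final value $N$. Since $e^u\le1+u+u^2$ on $[-1,1]$ and the logarithm is operator monotone,
$$\log E_{n-1}e^{d_n}\preceq E_{n-1}d_n^2.$$
Lieb's theorem [18] states that $Y\mapsto\operatorname{tr}\exp(H+\log Y)$ is concave on positive definite matrices, for each symmetric $H$. With Jensen's inequality it gives $E_{n-1}\operatorname{tr}e^{N_n}\le\operatorname{tr}e^{N_{n-1}}$. Hence $E\operatorname{tr}e^N\le\operatorname{tr}I$, and
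$$E\operatorname{tr}(e^N-I-N)\le-E\operatorname{tr}N=\sum_jE\|d_j\|_{\rm HS}^2.$$
The function $e^u-1-u$ is nonnegative on $\mathbb R$ and increasing for $u>0$. Markov's inequality now proves the claim.

In general, apply this to $\Pi d_j\Pi$, where $\Pi$ is an orthogonal projection of finite rank. Since $(\Pi d_j\Pi)^2\preceq\Pi d_j^2\Pi$, the event $\{\Pi N\Pi\not\preceq tI\}$ obeys the stated bound. As $\Pi$ increases to $I$, these events increase to $\{N\not\preceq tI\}$. ∎

The following lemma is the main probabilistic step. A single block length would introduce a factor $\log m$. We avoid it by conditioning at all dyadic lags, a device related to that of Peligrad and Utev [19], and by controlling the conditional variance at each lag through the next one.

**Lemma 2.5.** *Under (1.4), with confidence $1-\delta$,*
$$T\preceq2T_{\mathbf x}+C\omega I,$$
*where $C$ depends only on $A$ and $a$.*

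*Proof.* Let $Y_i=K_{x_i}\otimes K_{x_i}$. Then $Y_i\succeq0$, $\|Y_i\|_{\rm HS}\le1$ and $EY_i=T$. Let $L\ge0$ be the least integer with $2^L\ge q$. For $0\le l\le L$, let $I_{l,j}$ be the set of integers in $((j-1)2^l,j2^l]\cap[1,m]$. Define
$$Y_i^{(-1)}=Y_i,\qquad Y_i^{(l)}=E[Y_i|\mathcal F_{(j-2)2^l}]\quad(i\in I_{l,j}),\qquad T^{(l)}=\frac1m\sum_{i=1}^mY_i^{(l)}.$$
The lag $i-(j-2)2^l$ lies in $(2^l,2^{l+1}]$, so it increases with $l$. Hence $Y_i^{(l)}=E[Y_i^{(l-1)}|\mathcal F_{(j-2)2^l}]$.

By (2.2) in the space of Hilbert–Schmidt operators, $E\|Y_i^{(l)}-T\|_{\rm HS}\le C\alpha_{2^l}$ for $l\ge0$. Together with $\|Y_i-T\|_{\rm HS}\le2$, this gives
$$E\|Y_i^{(l)}-Y_i^{(l-1)}\|_{\rm HS}\le C2^{-al},\qquad E\|T^{(L)}-T\|\le C\alpha_q.\tag{2.3}$$

Fix $l$, and put $n=L-l$ and $\varepsilon_l=2^{-n/2}/8$. Define
$$U_j=2^{-l}\sum_{i\in I_{l,j}}Y_i^{(l-1)},\qquad\bar U_j=E[U_j|\mathcal F_{(j-2)2^l}],\qquad d_j=\varepsilon_l(\bar U_j-U_j).$$
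We have $0\preceq U_j\preceq I$ and $\|U_j\|_{\rm HS}\le1$. For $j$ of a fixed parity, the $d_j$ are martingale differences with $\|d_j\|\le1$. Since $U_j^2\preceq U_j$,
$$E[d_j^2|\mathcal F_{(j-2)2^l}]\preceq\varepsilon_l^2\bar U_j.$$
By (2.3),
$$\sum_jE\|d_j\|_{\rm HS}^2\le2\sum_jE\|\bar U_j-U_j\|_{\rm HS}\le Cm2^{-(1+a)l}\le C2^{(1+a)n}mq^{-1-a}.$$

Let $\Lambda=\log(4(1+mq^{-1-a})/\delta)\ge1$. Apply Lemma 2.4 to each parity with $t_l=C'(n+1)\Lambda$. For $C'=C'(A,a)$ large enough, each failure probability is at most $2^{-n-3}\delta$. The total over all levels and both parities is at most $\delta/2$.

We have $\sum_jU_j=2^{-l}mT^{(l-1)}$ and $\sum_j\bar U_j=2^{-l}mT^{(l)}$. Adding the inequalities for the two parities therefore gives
$$T^{(l-1)}\succeq(1-\varepsilon_l)T^{(l)}-\frac{2^{l+1}t_l}{m\varepsilon_l}I,\qquad0\le l\le L.$$
Now $\sum_l\varepsilon_l<1/2$, and
$$\sum_l\frac{2^{l+1}t_l}{m\varepsilon_l}\le\frac{Cq\Lambda}m\sum_{n\ge0}(n+1)2^{-n/2}\le\frac{Cq\Lambda}m.$$
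Iterating from $T^{(-1)}=T_{\mathbf x}$ yields $T_{\mathbf x}\succeq\frac12T^{(L)}-C(q\Lambda/m)I$. Finally, (2.3) and Markov's inequality give $\|T^{(L)}-T\|\le C\alpha_q/\delta$ with confidence $1-\delta/2$. ∎

## 3. Error Analysis

Let $\sigma_i\in(0,1]$ be the positive eigenvalues of $L_K$, with eigenfunctions $e_i\in\mathcal H_K$ orthonormal in $L^2_{\rho_X}$. Then $Te_i=\sigma_ie_i$, and the functions $\sqrt{\sigma_i}e_i$ are orthonormal in $\mathcal H_K$. By (1.2), $f_{\mathcal H}^+=\sum_i\varphi(\sigma_i)h_ie_i$ with $\sum_ih_i^2\le R^2$. Put
$$f_\lambda=\sum_{\sigma_i\ge\lambda}\varphi(\sigma_i)h_ie_i,\qquad U=T_{\mathbf x}+\lambda I,\qquad V=T+\lambda I.$$

We first estimate the deterministic terms.

**Proposition 3.1.** *Under (1.2) and (1.3),*
$$\|V^{-1/2}L_K(f_\rho-f_\lambda)\|_K\le\|f_{\mathcal H}^+-f_\lambda\|_{\rho_X}\le R\varphi(\lambda),$$
$$\lambda^\nu\|V^{1/2-\nu}f_\lambda\|_K\le\sqrt2\,c_\varphi R\varphi(\lambda).$$

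*Proof.* Since $f_\rho-f_{\mathcal H}^+$ is orthogonal to every $K_x$ in $L^2_{\rho_X}$, we have $L_Kf_\rho=L_Kf_{\mathcal H}^+$. The squares of the first two norms are therefore
$$\sum_{\sigma_i<\lambda}\frac{\sigma_i}{\sigma_i+\lambda}\varphi(\sigma_i)^2h_i^2\qquad\text{and}\qquad\sum_{\sigma_i<\lambda}\varphi(\sigma_i)^2h_i^2.$$
This gives the first line. For $\sigma\ge\lambda$, (1.3) implies
$$\lambda^\nu(\sigma+\lambda)^{1/2-\nu}\sigma^{-1/2}\varphi(\sigma)\le\sqrt2(\lambda/\sigma)^\nu\varphi(\sigma)\le\sqrt2\,c_\varphi\varphi(\lambda).$$
This gives the second. ∎

We turn to the sample error. Let $\Gamma$ be the line $\operatorname{Re}w=\lambda/2$ in $\mathbb C$, equipped with the probability measure
$$d\pi(w)=c_\nu^{-1}\lambda^\nu|w|^{-1-\nu}|dw|,\qquad c_\nu=\int_{\mathbb R}(\tfrac14+t^2)^{-(1+\nu)/2}dt<\infty.$$
For $w\in\Gamma$ and real $t\ge\lambda$,
$$|w-t|\ge|w|,\qquad|w-t|\ge t/2.\tag{3.1}$$
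In the complexification $\mathcal H_K^{\mathbb C}$, put $f_{\lambda,w}=w(w-V)^{-1}f_\lambda$. Let $\eta(x)=V^{-1/2}K_x$, and define
$$\xi_1(z)=y\,\eta(x),\qquad\xi_2(z)=f_\lambda(x)\eta(x),\qquad\xi_3(z)=\big(f_{\lambda,w}(x)\eta(x)\big)_{w\in\Gamma}.$$
The first two take values in $\mathcal H_K$. The third takes values in $L^2(\pi;\mathcal H_K^{\mathbb C})$, regarded as a real Hilbert space. Write $\Delta_n=m^{-1}\sum_{i=1}^m\xi_n(z_i)-E\xi_n$.

**Proposition 3.2.** *For each $n\in\{1,2,3\}$, with confidence $1-\delta$,*
$$\|\Delta_n\|\le C\Big(R+\frac M{\varphi(1)}\Big)\left\{\sqrt{\frac{W_q(\lambda)\log(4/\delta)}{m\lambda}}+\frac{\Phi(\lambda)\omega}{\sqrt\lambda}\right\},$$
*where $C$ is absolute.*

*Proof.* We have $\|\eta(x)\|_K^2\le1/\lambda$ and $E\|\eta\|_K^2=\mathcal N(\lambda)$. Put $u_k=\min\{\alpha_k,\lambda\mathcal N(\lambda)\}$. Whenever $0\le\chi\le1$ and $E\chi\le\alpha_k$, it follows that
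$$E[\chi\|\eta\|_K^2]\le u_k/\lambda.\tag{3.2}$$
Using (2.1), and taking $\sigma=1$ in the definitions of $W_q$ and $\Phi$, we obtain
$$\mathcal V(\xi_1)\le\frac{M^2}\lambda\sum_{k<q}u_k\le\frac{M^2W_q(\lambda)}{\varphi(1)^2\lambda},\qquad\|\xi_1\|\le\frac{M\Phi(\lambda)}{\varphi(1)\sqrt\lambda}.$$

By (3.1), each of $f_\lambda$ and $f_{\lambda,w}$ has the form $v=\sum_{\sigma_i\ge\lambda}\varphi(\sigma_i)c_ie_i$ with $|c_i|\le|h_i|$. Thus $\|v\|_\infty\le\|v\|_K\le R\Phi(\lambda)$, and both $\|\xi_2\|$ and $\|\xi_3\|$ are at most $R\Phi(\lambda)/\sqrt\lambda$.

Split $v=v'+v''$, where $v'$ contains the terms with $\sigma_i\ge u_k$. For $\chi$ as in (3.2),
$$E[\chi|v|^2\|\eta\|_K^2]\le\frac2\lambda\big(u_k\|v'\|_K^2+\|v''\|_{\rho_X}^2\big)\le\frac2\lambda\sum_{\sigma_i\ge\lambda}h_i^2\frac{\varphi(\sigma_i)^2}{\sigma_i}\min\{u_k,\sigma_i\}.$$
The right side depends on neither $w$ nor $\chi$. Integrate over $w$ in the case of $\xi_3$, use (2.1), and sum over $k<q$. This shows that $\mathcal V(\xi_2)$ and $\mathcal V(\xi_3)$ are at most $2R^2W_q(\lambda)/\lambda$. Lemma 2.3 completes the proof. ∎

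As in [5], we compare powers of $U$ and $V$ instead of comparing $\varphi(T_{\mathbf x})$ with $\varphi(T)$. We do so by a contour integral. Such integrals were used for analytic filters in [20]. Here only a power function is integrated, so the filter needs no regularity.

*Proof of Theorem 1.3.* Apply Lemma 2.5 and the three bounds of Proposition 3.2, each with $\delta/4$ in place of $\delta$. This changes $\omega$ and $\log(4/\delta)$ by a factor of at most $4$. We work on the event where all four conclusions hold.

If $C_0$ is large enough, then $V\preceq2U$. Hence $\|U^{-1/2}V^{1/2}\|\le\sqrt2$, and
$$\|f\|_{\rho_X}=\|T^{1/2}f\|_K\le\sqrt2\|U^{1/2}f\|_K,\qquad f\in\mathcal H_K.$$
Write
$$f_{\mathbf z}^\lambda-f_\lambda=g_\lambda(T_{\mathbf x})(S_{\mathbf x}^T\mathbf y-T_{\mathbf x}f_\lambda)-(I-T_{\mathbf x}g_\lambda(T_{\mathbf x}))f_\lambda.$$
By (1.1),
$$\|f_{\mathbf z}^\lambda-f_\lambda\|_{\rho_X}\le2G\|V^{-1/2}(S_{\mathbf x}^T\mathbf y-T_{\mathbf x}f_\lambda)\|_K+\sqrt2G\lambda^\nu\|U^{1/2-\nu}f_\lambda\|_K.\tag{3.3}$$
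For the first term, we have
$$V^{-1/2}(S_{\mathbf x}^T\mathbf y-T_{\mathbf x}f_\lambda)=\Delta_1-\Delta_2+V^{-1/2}L_K(f_\rho-f_\lambda).\tag{3.4}$$

For the second term, orient $\Gamma$ downwards. Cauchy's formula and the resolvent identity give
$$U^{1/2-\nu}-V^{1/2-\nu}=\frac1{2\pi\mathrm i}\int_\Gamma w^{1/2-\nu}(w-U)^{-1}(T_{\mathbf x}-T)(w-V)^{-1}dw.$$
Indeed, the identity holds on the boundary of a large half disc to the right of $\Gamma$. The contribution of the arc tends to zero because the integrand is $O(|w|^{-3/2-\nu})$.

By (3.1), $\|(w-U)^{-1}U^{1/2}\|\le\sqrt{2/|w|}$, so $\|(w-U)^{-1}V^{1/2}\|\le2|w|^{-1/2}$. Also, $V^{-1/2}(T_{\mathbf x}-T)f_{\lambda,w}$ is the value of $\Delta_3$ at $w$. Therefore
$$\lambda^\nu\|(U^{1/2-\nu}-V^{1/2-\nu})f_\lambda\|_K\le c_\nu\int_\Gamma\|\Delta_3(w)\|_K\,d\pi(w)\le c_\nu\|\Delta_3\|.\tag{3.5}$$

Combining (3.3)–(3.5) with Proposition 3.1 gives
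$$\|f_{\mathbf z}^\lambda-f_{\mathcal H}^+\|_{\rho_X}\le C\big(R\varphi(\lambda)+\|\Delta_1\|+\|\Delta_2\|+\|\Delta_3\|\big),$$
with $C=C(G,\nu,c_\varphi)$. Proposition 3.2 now yields (1.5). ∎

## 4. Learning Rates

In this section, constants may depend on the parameters of the class, on the regularization and on $\delta$, but not on $m$ or $K$. The symbol $\asymp$ means equality up to such constants, and $m$ is large.

### 4.1. Upper Rates

*Proof of Theorem 1.4(i).* In cases I–III, take $q=\lceil m^{1/(a+1)}\rceil$, so that $\omega\le Cm^{-a/(a+1)}$. In case IV, use (1.4) with $a=0$ and take $q=\lceil(b^{-1}\log m)^{1/\gamma}\rceil$, so that $\omega\le Cm^{-1}(\log m)^{1+1/\gamma}$.

In all cases,
$$\omega\le C\lambda_m^{\bar r}\le C\lambda_m.\tag{4.1}$$
This is immediate in cases II and III. In case I it follows from
$$2r+1-(1-\beta)(s-1/a)-\bar r(1+1/a)=(s-1/a)(\beta+\bar r-1)>0.$$
In case IV it follows from the same inequality with $0$ in place of $1/a$.

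Thus $\lambda=C_2\lambda_m$ is admissible in Theorem 1.3 for a large constant $C_2\ge1$. The functions $W_q(\lambda)/\lambda$ and $\Phi(\lambda)/\sqrt\lambda$ are nonincreasing, so it suffices to bound the last two terms of (1.5) at $\lambda=\lambda_m$. The last term equals $\lambda^{r-\bar r}\omega$, which is at most $C\lambda^r$ by (4.1). It remains to prove
$$W_q(\lambda)\le Cm\lambda^{2r+1}.\tag{4.2}$$

Under (1.4), for $0<u\le1$,
$$\sum_{k<q}\min\{\alpha_k,u\}\le C\begin{cases}u^{1-1/a},&a>1,\\ \log(e+qu),&a=1,\\ q^{1-a},&0<a<1.\end{cases}$$
The first two bounds follow by splitting the sum at $k=u^{-1/a}$. We apply these with $u=\min\{\sigma,\lambda^{1-\beta}\}$, noting that $\sigma^{2r-1}\le u^{s-1}$.

* If $a>1$, then $W_q(\lambda)\le C\max\{u^{s-1/a}:\lambda\le u\le\lambda^{1-\beta}\}$. The maximum is $\lambda^{(1-\beta)(s-1/a)}$ in case I and $\lambda^{2r-1/a}$ in case II. In each case it equals $m\lambda^{2r+1}$.
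* If $a=1$ and $r\ge1/2$, then $W_q(\lambda)\le C\log m=Cm\lambda^{2r+1}$.
* If $a=1$ and $r<1/2$, then $\lambda=m^{-1/2}$ and $q\sigma\ge1$. Hence $\log(e+q\sigma)\le C(q\sigma)^{1-2r}$, and $W_q(\lambda)\le Cq^{1-2r}\le Cm\lambda^{2r+1}$.
* If $0<a<1$, then $W_q(\lambda)\le C\Phi(\lambda)^2q^{1-a}\le C\lambda^{2r+1-2\bar r}m^{1-2a/(a+1)}=Cm\lambda^{2r+1}$.

In case IV the sum is at most $qu$, so $W_q(\lambda)\le Cq\lambda^{(1-\beta)s}\le Cm\lambda^{2r+1}$. This proves (4.2). ∎

Theorem 1.3 also gives consistency with no prior condition. We use the observation of Mathé and Hofmann [21] that every target satisfies some condition of the form (1.2).

**Corollary 4.1.** *Assume (1.1), and (1.4) with $a>0$. If $\lambda=\lambda(m)\to0$ and $\lambda m^{a/(a+1)}\to\infty$, then $\|f_{\mathbf z}^\lambda-f_{\mathcal H}^+\|_{\rho_X}\to0$ in probability.*

*Proof.* Write $f_{\mathcal H}^+=\sum_ic_ie_i$. Choose $t_n\downarrow0$ with $\sum_{\sigma_i<t_n}c_i^2\le8^{-n}$, and put
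$$\varphi(\sigma)=\sum_{n\ge1}2^{-n}\min\{1,(\sigma/t_n)^\nu\}.$$
This function satisfies (1.3) with $c_\varphi=1$. Since $\varphi(\sigma)\ge2^{-n}$ for $\sigma\ge t_n$, we have $\sum_ic_i^2/\varphi(\sigma_i)^2<\infty$, so (1.2) holds.

Take $q=\lceil m^{1/(a+1)}\rceil$, so that $\omega/\lambda\to0$ for each fixed $\delta$. Since $W_q\le q$ and $\Phi(\lambda)\le\lambda^{-1/2}$, the bound (1.5) is at most $C(\varphi(\lambda)+\sqrt{\omega/\lambda}+\omega/\lambda)$, which tends to zero. ∎

### 4.2. Lower Rates

We prove Theorem 1.4(ii) by Assouad's method. Repeating observations is a familiar way to make dependent data less informative; compare [13]. Here only rare observations are repeated. Their rarity keeps the mixing coefficients small, while the kernel gives them a large influence.

**Step 1: parameters.** Put $\lambda=\lambda_m$, and choose $d$, $t_0$ and $J$ as follows.

* In cases I and IV: $d=\lfloor\lambda^{-\beta}\rfloor$, $t_0=d\lambda$, $J=1$.
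* In case II: $d=1$, $t_0=m^{-a/(a+1)}=\lambda^{\bar r}$, $J=1$.
* In case III: $d=\lfloor\lambda^{-\beta}\rfloor$, $t_0=d\lambda$, $J=1+\lfloor\frac12\log_2d\rfloor$.

Always $d\le\lambda^{-\beta}$ and $t_0\le d\lambda\le1$. If $r<1/2$, then $J=1$ and $t_0=d\lambda$.

For $0\le l<J$, let $t_l=2^{-l}t_0$, and let $q_l$ be the least positive integer with $\bar\alpha(q_l)\le t_l$. We claim that
$$\frac{Jt_0^sq_0}{m\lambda}\asymp\lambda^{2r},\qquad t_lq_l\asymp t_0q_0,\qquad dq_l\le2mt_l.\tag{4.3}$$

In cases I and IV we have $t_0\asymp\lambda^{1-\beta}$, with $q_0\asymp t_0^{-1/a}$ and $q_0\asymp(\log m)^{1/\gamma}$ respectively. The first relation is then the definition of $\lambda_m$. It implies $dq_0/(mt_0)\asymp\lambda^{2r-s(1-\beta)}\to0$, which gives the third.

In case II, $q_0=\lceil mt_0\rceil$ and $t_0^{s+1}=\lambda^{2r+1}$, and (4.3) follows.

In case III, $J\asymp\log m$ and $1\le t_lq_l\le2$. Moreover $t_l\ge\sqrt d\,\lambda$, so $mt_l^2\ge dm\lambda^2\ge d$. This proves (4.3) in every case.

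We shall first fix a small constant $\theta_1\le1/8$, and then a small constant $\theta_2\le1/4$. Implied constants below may depend on $\theta_1$ but not on $\theta_2$. Set
$$\epsilon_l=\theta_2\sqrt{\frac{dq_l}{Jmt_l}}\le\frac12.$$

**Step 2: the dependent sequence.** Let $\mathcal S=\{0\}\cup(\{1,\dots,d\}\times\{\pm1\})$, and fix $\tau\in\{\pm1\}^d$. For every layer $0\le l<J$ and time $i\in\mathbb Z$, draw an independent *mark* in $\mathcal S$. It equals $(j,\varsigma)$ with probability
$$\frac{\theta_1t_l}{q_l}\cdot\frac{1+\varsigma\tau_j\epsilon_l}{2d},$$
and equals $0$ otherwise.

The *state* of layer $l$ at time $i$ is its most recent nonzero mark among the times $i-q_l+1,\dots,i$, or $0$ if there is none. The state equals $(j,\varsigma)$ with probability $p_l(1+\varsigma\tau_j\epsilon_l)/(2d)$, where
$$p_l=1-(1-\theta_1t_l/q_l)^{q_l}\in[\theta_1t_l/2,\ \theta_1t_l].$$
In both constructions below, $z_i$ is a fixed function of the states at time $i$ and, possibly, of the $i$th term of an independent i.i.d. sequence whose law does not depend on $\tau$. In particular, $(z_i)$ is stationary.

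To bound $\alpha_k$, recompute $(z_i)_{i\ge k}$ after replacing all marks at times $\le0$ by independent copies. The new sequence has the same law and is independent of $\mathcal F_0$. It can differ from the old one only if, in some layer with $q_l>k$, an old or a new mark at a time in $(-q_l,0]$ is nonzero. Since $q_l>k$ implies $t_l<\bar\alpha(k)$,
$$\alpha_k\le2\theta_1\sum_{l:\,q_l>k}t_l\le4\theta_1\bar\alpha(k).$$
The mixing condition therefore holds when $\theta_1\le A/4$.

**Step 3: the signs cannot be recovered.** Suppose $\tau$ and $\tau'$ differ in one coordinate. The Kullback–Leibler divergence between the two laws of a mark in layer $l$ is
$$\frac{\theta_1t_l\epsilon_l}{q_ld}\log\frac{1+\epsilon_l}{1-\epsilon_l}\le\frac{4\theta_1t_l\epsilon_l^2}{q_ld}=\frac{4\theta_1\theta_2^2}{Jm}.$$
The sample involves at most $m+q_l\le3m$ marks of layer $l$. So the divergence between the laws of the sample is at most $12\theta_1\theta_2^2<1/4$. By Pinsker's inequality, their total variation distance is below $2/5$.

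Hence, for uniformly distributed $\tau$, any estimator $\hat\tau$ errs in each coordinate with probability at least $3/10$. If $H$ is the number of errors, then $3/10\le EH/d\le1/10+P(H\ge d/10)$. Consequently some $\tau$ satisfies
$$P_\tau(H\ge d/10)\ge1/5.\tag{4.4}$$

**Step 4: the case $r\ge1/2$.** Let $X=\{0,1,\dots,d\}$. Put $K(x,x')=1$ if $x=x'\ne0$, and $K(x,x')=0$ otherwise. Let $(x'_i)$ be an independent i.i.d. sequence in $X$ that takes each nonzero value with probability $\theta_1\lambda$.

If all layers are in state $0$ at time $i$, set $z_i=(x'_i,0)$. Otherwise, let $(j,\varsigma)$ be the nonzero state with the smallest layer index, and set $z_i=(j,M\varsigma)$.

Put $w_l=\prod_{n<l}(1-p_n)\in[1/2,1]$ for $0\le l\le J$. Every nonzero point of $X$ has the same mass
$$\mu=\frac1d\sum_{l<J}w_lp_l+w_J\theta_1\lambda\in[\theta_1\lambda/2,\ 3\theta_1\lambda],$$
which does not depend on $\tau$. Moreover,
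$$f_\rho(0)=0,\qquad f_\rho(j)=\tau_jF,\qquad F=\frac M{d\mu}\sum_{l<J}w_lp_l\epsilon_l.$$
Thus $f_{\mathcal H}^+=f_\rho\in\mathcal H_K$, and $T=\mu I$ on the $d$-dimensional space $\mathcal H_K$. It follows that
$$\mathcal N(u)\le d(\mu/u)^\beta\le(3\theta_1)^\beta u^{-\beta},$$
so the capacity condition holds for small $\theta_1$.

By (4.3),
$$\|f_\rho\|_{\rho_X}^2=d\mu F^2\asymp\theta_2^2\frac{Jt_0q_0}{m\lambda}\asymp\theta_2^2\lambda^{2r}.$$
Hence $\|L_K^{-r}f_\rho\|_{\rho_X}=\mu^{-r}\|f_\rho\|_{\rho_X}\le C\theta_2\le R$ for small $\theta_2$. All the sequences therefore belong to $\mathcal P(K)$.

Given $\hat f$, let $\hat\tau_j$ be the sign of $\hat f(j)$, with ties broken arbitrarily. Then
$$\|\hat f-f_\rho\|_{\rho_X}^2\ge\mu F^2H\asymp\theta_2^2\lambda^{2r}H/d,$$
and (4.4) proves the assertion.

**Step 5: the case $r<1/2$.** Here we use rare points at which the projection is far from the outputs. This mechanism appears for finite dimensional regression in [22, 23].

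There is only one layer; write $p=p_0$ and $\epsilon=\epsilon_0$. Let $X=\mathcal S$, and let $x_i$ be the state at time $i$. Set $y_i=\bar y:=\theta_2t_0^r$ if $x_i=0$, and $y_i=0$ otherwise. Then $|y_i|\le M$ when $\theta_2\le M$.

Define $\psi_0(0)=(2(1-p))^{-1/2}$, and $\psi_0=(2p)^{-1/2}$ elsewhere. For $1\le j\le d$, define $\psi_j(j,\varsigma)=\varsigma\sqrt{d/p}$, and $\psi_j=0$ elsewhere. With $\sigma=p/2\asymp t_0$ and $\mu=\sigma/d\asymp\lambda$, put
$$K(x,x')=\sigma\psi_0(x)\psi_0(x')+\mu\sum_{j=1}^d\psi_j(x)\psi_j(x').$$
This kernel does not depend on $\tau$, and $K(x,x)\le3/4$.

Let $\zeta=\epsilon/\sqrt2$ and $\psi_\tau=d^{-1/2}\sum_{j\ge1}\tau_j\psi_j$. In $L^2_{\rho_X}$, the functions $\psi_1,\dots,\psi_d$ are orthonormal, $\psi_0$ has norm one, and $\langle\psi_0,\psi_j\rangle=\zeta\tau_j/\sqrt d$. The Gram matrix of $\psi_0,\dots,\psi_d$ thus has its spectrum in $[1-\zeta,1+\zeta]$. So the positive eigenvalues of $L_K$ lie between $1/2$ and $3/2$ times the numbers $\sigma,\mu,\dots,\mu$. In particular,
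$$\mathcal N(u)\le\big((2\sigma)^\beta+d(2\mu)^\beta\big)u^{-\beta}\le2\theta_1^\beta u^{-\beta},$$
and the capacity condition holds for small $\theta_1$.

We have $\langle f_\rho,\psi_j\rangle=0$ for $j\ge1$, and $\langle f_\rho,\psi_0\rangle=\bar y\sqrt{(1-p)/2}$. Therefore
$$f_{\mathcal H}^+=F(\psi_0-\zeta\psi_\tau),\qquad F=\frac{\bar y\sqrt{(1-p)/2}}{1-\zeta^2}\in[\bar y/2,\ \bar y].$$
By (4.3) and $t_0=d\lambda$,
$$F^2\zeta^2\asymp\theta_2^4\frac{t_0^{2r}q_0}{m\lambda}\asymp\theta_2^4\lambda^{2r}.\tag{4.5}$$

To check the prior condition, let $\Pi$ be the spectral projection of $L_K$ for $[0,\sigma/2]$. From $L_K\psi_0=\sigma\psi_0+\mu\zeta\psi_\tau$ we get
$$(\sigma I-L_K)\Pi\psi_0=-\mu\zeta\Pi\psi_\tau,$$
so $\|\Pi\psi_0\|_{\rho_X}\le2\mu\zeta/\sigma\le2\zeta$. Thus $\|\Pi f_{\mathcal H}^+\|_{\rho_X}\le3F\zeta$, while $\|f_{\mathcal H}^+\|_{\rho_X}\le F$. All positive eigenvalues are at least $\mu/2$. Hence, for small $\theta_2$,
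$$\|L_K^{-r}f_{\mathcal H}^+\|_{\rho_X}\le F(\sigma/2)^{-r}+3F\zeta(\mu/2)^{-r}\le C\theta_2\le R.$$
All the sequences therefore belong to $\mathcal P(K)$.

Finally, let $\rho_0$ be the marginal obtained by setting $\epsilon=0$. Then $\rho_X\ge\rho_0/2$, and $\psi_0,\dots,\psi_d$ are orthonormal in $L^2_{\rho_0}$. Given $\hat f$, let $\hat\tau_j$ be the sign of $-\langle\hat f,\psi_j\rangle_{\rho_0}$. Bessel's inequality gives
$$\|\hat f-f_{\mathcal H}^+\|_{\rho_X}^2\ge\frac{F^2\zeta^2H}{2d}.$$
Together with (4.4) and (4.5), this completes the proof of Theorem 1.4. ∎

The finite sets above depend on $m$, but each embeds through $x\mapsto K_x$ into the unit ball of $l^2$ with the linear kernel. The upper bound uses only that $\mathcal H_K$ is separable and that $x\mapsto K_x$ is measurable with $\|K_x\|_K\le1$. Both parts of Theorem 1.4 therefore also hold for that one fixed kernel.

### 4.3. Least Square and Coefficient Regularization

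Theorem 1.4 shows that regularized least squares is minimax optimal for $0<r\le1$, and coefficient regularization for $0<r\le2$. Landweber iteration and spectral cutoff are optimal for all $r>0$. Taking $\beta=Q=1$, which imposes no capacity condition, gives the following.

**Corollary 4.2.** *Let $\varphi(\sigma)=\sigma^r$ with $0<r\le\nu$, and assume (1.4) with $a>0$. At any fixed confidence level, the algorithm with $\lambda=C_2\lambda_m$ attains the following rates, and no estimator improves them uniformly over the class.*

*(i) For $r<1/2$, the rate is $m^{-r/(2r+1)}$ if $a\ge1/(2r)$, and $m^{-ra/(a+1)}$ otherwise.*

*(ii) For $r\ge1/2$, the rate is $m^{-r/(2r+1)}$ if $a>1$, $(m^{-1}\log m)^{r/(2r+1)}$ if $a=1$, and $m^{-2ra/((2r+1)(a+1))}$ if $a<1$.*

For $r<1/2$, the rate obtained in [1] from independent samples is $m^{-r/2}$. Corollary 4.2 reaches it already at $a=1$ and improves on it for every $a>1$. For regularized least squares with $1/2<r<1$, the rate $m^{-1/4}$ of [1] is improved for every $a\ge1$.

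With a capacity condition, take for example $r=\beta=1/2$ and $a=2$. The exact rate is $m^{-2/7}$. Independent samples give $m^{-1/3}$, and replacing $m$ there by the block count $m^{a/(a+1)}$ would give only $m^{-2/9}$.

For regularized least squares with $1/2\le r\le1$ and $a>1$, covariance estimates of the kind used in [9] already lead to the exponent of case I up to an arbitrarily small loss. In that range our contribution is the removal of the loss and the matching lower bound. We know of no earlier sharp rates under strong mixing for $a\le1$ or for $r<1/2$ in this class.

The optimality proved here concerns the dependence on $m$, with $\lambda$ chosen from the parameters of the class; we do not claim that the dependence on $\delta$ is optimal. For $r<1/2$, the lower bound uses the freedom, present in (1.2), that $f_\rho$ may differ from $f_{\mathcal H}^+$.
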